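\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumitem,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\pad}{\operatorname{pad}}
\newcommand{\nsp}{n_{\mathrm{sp}}}

\title[Scheduling second-order plants is undecidable]{Stabilizing Scheduling of Second-Order Plants over a Shared Channel Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
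This paper concerns the existence of stabilizing scheduling policies for Networked Control Systems. Finitely many discrete-time linear plants, unstable in open loop and stable in closed loop, share an ideal channel that serves $M$ of them at a time. For every fixed $M\geq1$ we prove that no algorithm decides whether some policy stabilizes all the plants. The plants have two states, two inputs and rational coefficients, and their number is part of the input. The result covers static and state-dependent policies. It is sharp in two respects. Scalar plants can be scheduled exactly when an explicit load is less than $M$, and in any dimension the same inequality describes when the contractive cycles of Kundu and Quevedo exist. Undecidability holds already for loads less than $M+\varepsilon$, for every $\varepsilon>0$. In the proof, two plants that compete for the same time slots simulate the word problem of a group.
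\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

In a Networked Control System (NCS), several feedback loops often compete for one communication channel. If the channel carries only $M$ of the $N$ loops at a time, then the others run open, and a \emph{scheduling policy} has to say which loops are closed when. The first question about such a system is whether any policy keeps all the plants stable. We show that no algorithm answers this question, already for plants with two states and two inputs.

A policy is \emph{static} if it is fixed in advance, and \emph{dynamic} if it may use the states of the plants. Sufficient conditions for static policies have been obtained from common Lyapunov functions \cite{Hristu} and from average dwell time arguments \cite{Lin}. Kundu and Quevedo \cite{KQ} build periodic policies from \emph{$T$-contractive cycles} on a weighted graph; see \cite{Kundu} for continuous time. For a prescribed period, necessary and sufficient conditions are known, also under random data loss \cite{KQ2}. The authors of \cite{KQ} point out that a failure of their search does not prove non-existence, and they ask how to proceed when it fails.

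For a single switched linear system, stabilizability by switching is undecidable \cite{TB,JM}. The proofs start from matrix mortality, which is undecidable for sets of $3\times3$ matrices \cite{Paterson} and for pairs of $15\times15$ matrices \cite{Neary}. They place the whole computation inside one system with many modes or many states. A second-order plant of an NCS offers only two $2\times2$ matrices, and it sees nothing of the policy except its own access times. The combinatorial side of channel sharing is modelled by pinwheel scheduling, which is NP-hard \cite{KM} and PSPACE-complete \cite{Fotakis}, and in particular decidable.

We obtain undecidability from the interaction of small plants through the channel. The results are as follows.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For every fixed $M\geq1$, the existence of a stabilizing policy is undecidable for NCSs of arbitrarily many rational plants with two states and two inputs. This holds for static and for dynamic policies. No computable function of the data bounds the shortest stabilizing period.
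\item The state dimension two is the least one in which the problem has no closed-form answer: scalar plants can be scheduled if and only if the \emph{load} of the NCS is less than $M$. In every dimension, $T$-contractive cycles exist under exactly this condition. The problem is undecidable as soon as loads up to $M+\varepsilon$ are admitted. Thus no algorithm can settle all the cases left open by the method of \cite{KQ}.
\end{itemize}

The model and the tools are set out in \S\ref{s:prelim}. The main theorem is stated in \S\ref{s:main}, and the NCS behind it is constructed in \S\ref{s:constr}. Open questions are listed in \S\ref{s:concl}. All proofs are collected in \S\ref{s:proofs}.

Throughout, $\norm{\cdot}$ is the Euclidean norm or the operator norm it induces, $\rho$ is the spectral radius, and logarithms are to base $2$. In a group, $[x,y]=xyx^{-1}y^{-1}$, and an involution is an element of order two.

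\section{Preliminaries}\label{s:prelim}

We use the model of \cite{KQ}. The plants are
\[
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\R^d,\quad u_i(t)\in\R^m,\quad i=1,\ldots,N,
\]
with given gains $K_i$ and closed-loop matrices $C_i=A_i+B_iK_i$. Let $0<M<N$. A policy $\gamma$ assigns to each instant $t=0,1,\ldots$ an $M$-element subset $\gamma(t)$ of $\{1,\ldots,N\}$. If $i\in\gamma(t)$, then plant $i$ is \emph{served} and $u_i(t)=K_ix_i(t)$. Otherwise it is \emph{idle} and $u_i(t)=0$. The channel has no losses or delays.

\begin{assump}\label{a:1}
$\rho(C_i)<1\leq\rho(A_i)$ for all $i$.
\end{assump}

A \emph{segment} is a finite sequence of $M$-element subsets, indexed by $t=0,\ldots,T-1$. For a given segment, $n_i$ denotes the number of services of plant $i$, and $W_i$ the product of factors $A_i$ and $C_i$ for which $x_i(T)=W_ix_i(0)$. A policy is \emph{stabilizing} if every plant is globally asymptotically stable under it. By linearity, this means that $W_i\to0$ along its initial segments, for all $i$.

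\begin{prob}\label{p:1}
Given rational matrices $A_i,B_i,K_i$, $i=1,\ldots,N$, that satisfy Assumption \ref{a:1}, decide whether a stabilizing policy exists.
\end{prob}

\subsection{Load and $T$-contractive cycles}

For each plant choose two positive definite quadratic forms. The first is multiplied by at most $\lambda_{i_s}\in\,]0,1[$ under $C_i$, and the second by at most $\lambda_{i_u}\geq1$ under $A_i$. A cyclic list of at least two distinct $M$-element subsets $I_j$ is \emph{$T$-contractive} \cite{KQ} if there are positive integers $T_j$ with
\begin{equation}\label{e:contr}
\sum_{j:\,i\in I_j}T_j\log\lambda_{i_s}+\sum_{j:\,i\notin I_j}T_j\log\lambda_{i_u}+\mu_i<0,\qquad i=1,\ldots,N.
\end{equation}
Here $\mu_i\geq0$ accounts for the jumps between the two forms along the cycle, and does not depend on the $T_j$. Serving the sets $I_j$ in turn, for $T_j$ instants each, is then stabilizing \cite[Theorem 1]{KQ}.

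\begin{defn}
The \emph{load} of the NCS is $\Theta=\sum_i\theta_i$, where
\[
\theta_i=\frac{\log\rho(A_i)}{\log\rho(A_i)-\log\rho(C_i)},
\]
and $\theta_i=0$ if $\rho(C_i)=0$.
\end{defn}

The next statement is elementary and close to the conditions in \cite{Hristu,Lin}. We include it to locate the main theorem.

\begin{proposition}\label{pr:load}
Let Assumption \ref{a:1} hold.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item A $T$-contractive cycle exists for some choice of the quadratic forms if and only if $\Theta<M$.
\item If a stabilizing policy exists, then a periodic one exists.
\item If $d=1$, then a stabilizing policy exists if and only if $\Theta<M$.
\end{enumerate}
\end{proposition}

\begin{example}
Part (c) fails for $d=2$. Take $M=1$ and two copies of the plant with $A=\pmat{4&0\\0&1/16}$ and $C=\pmat{0&1/2\\1/2&0}$. The load is $4/3$, yet alternation is stabilizing, because $\rho(CA)=1/4$.
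\end{example}

\subsection{Groups and quasimorphisms}\label{ss:groups}

\begin{fact}[Novikov, Boone; see {\cite[Chapter 12]{Rotman}}]\label{f:NB}
There are a finitely presented group and an algorithm that turns any Turing machine into a word $w$ in its generators, such that $w=1$ in the group if and only if the machine halts on the empty input.
\end{fact}

A real function $\phi$ on a group is a \emph{quasimorphism with defect at most $c$} if $\abs{\phi(gh)-\phi(g)-\phi(h)}\leq c$ for all $g,h$. It is \emph{homogeneous} if $\phi(g^n)=n\phi(g)$ for all $n\in\Z$.

\begin{fact}[{\cite[\S2.2]{Calegari}}]\label{f:qm}
If $\phi_0$ has defect at most $c$, then $\phi(g)=\lim_n\phi_0(g^n)/n$ is a homogeneous quasimorphism with $\abs{\phi-\phi_0}\leq c$, and hence with defect at most $4c$. Homogeneous quasimorphisms are invariant under conjugation.
\end{fact}

In a group generated by two involutions, every element is conjugate to its inverse. So \emph{a homogeneous quasimorphism vanishes on every subgroup generated by at most two involutions}.

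For each nontrivial generator $g$ of the group in Fact \ref{f:NB}, amalgamate along $\langle g\rangle$ a finite or infinite dihedral group with rotation subgroup $\langle g\rangle$. This embeds the group in a finitely presented group $\Gamma_0$ generated by involutions. Let $\Gamma$ be the free product of $\Gamma_0$ and three groups of order two, with generators $\tau_0,\tau_1,\tau_2$. Fix once and for all a finite presentation $\Gamma=\langle S\mid\mathcal R\rangle$ in which all generators are involutions of $\Gamma$ and $\tau_0,\tau_1,\tau_2\in S$. Let $F$ be the free group on $S$. We write $w$ as a word in $S$, and put
\[
\omega=\bigl([w,\tau_0][w,\tau_1][w,\tau_2]\bigr)^5 .
\]

\begin{proposition}\label{pr:group}
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item If $w=1$ in $\Gamma$, then $(\omega,1)$ lies in the subgroup of $F\times F$ generated by the pairs $(rsr^{-1},s)$ with $r\in\mathcal R\cup\{1\}$ and $s\in S$.
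\item If $w\neq1$ in $\Gamma$, then $\Gamma$ has a homogeneous quasimorphism $\phi$ with defect at most $12$ and $\phi(\omega)=15$.
\end{enumerate}
\end{proposition}

\section{Undecidability of the scheduling problem}\label{s:main}

\begin{theorem}\label{t:main}
Fix an integer $M\geq1$ and a rational $\varepsilon>0$. From any Turing machine one can compute an NCS with $d=m=2$, $B_i=I$ and rational $A_i,K_i$, which satisfies Assumption \ref{a:1} and $\Theta<M+\varepsilon$, and has the following properties.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item If the machine halts, then there is a periodic stabilizing policy.
\item If the machine does not halt, then there are rational initial states, positive integers $c_i$ and a number $\eta>0$ such that, under every policy,
\[
\prod_{i=1}^N\norm{x_i(t)}^{c_i}\geq\eta\qquad\text{for all }t\geq0.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:main}
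Fix $M\geq1$ and $\varepsilon>0$, and consider the rational NCSs with $d=m=2$, any number of plants, Assumption \ref{a:1} and $\Theta<M+\varepsilon$. On this class:
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item Problem \ref{p:1} is undecidable. Moreover, no algorithm terminates exactly on the NCSs that have no stabilizing policy.
\item The same holds if the policy may depend on the states and is only required to drive them to zero from every initial condition.
\item No computable function of the data bounds the shortest period of a stabilizing periodic policy, when one exists.
\end{enumerate}
\end{corollary}

\begin{rem}\label{r:scope}
The number $N$ of plants in Theorem \ref{t:main} grows with the machine. The theorem is about the exact decision problem. Our NCSs always admit a periodic policy with $\rho(W_i)=1$ for all $i$ over one period, so we make no claim about approximating the best decay rate.
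\end{rem}

\begin{rem}
Encoding a word problem in $F\times F$ is an idea of Mihailova \cite{Mihailova}, and Proposition \ref{pr:group}(a) is a variant of her construction. Bell and Potapov \cite{BP} used $F\times F$ for the identity problem in matrix semigroups. The quasimorphism in Proposition \ref{pr:group}(b) is of the counting type of Brooks \cite{Brooks}. Auxiliary tasks that enforce a periodic pattern of free slots also occur in hardness proofs for pinwheel scheduling \cite{Fotakis}.

In \cite{Mihailova,BP} the generating pairs may be chosen freely. Here the pattern of slots has to be enforced by second-order plants, and a policy may give any slot to any plant. It may also break the pattern at bounded cost and resume it shifted or reversed. The construction has to exclude a gain from all such deviations.
\end{rem}

\section{Construction of the NCS}\label{s:constr}

The NCS consists of two \emph{registers}, plants $1$ and $2$, and many \emph{timers}. The timers force the policy to follow a periodic frame, which has an \emph{ordinary} and a \emph{special} version. In ordinary frames the registers can spell the generators in Proposition \ref{pr:group}(a). A special frame gives some timers a small extra contraction, and writes $\omega$ into the registers. This pays off only if $\omega$ can be erased again.

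We first define normalized matrices $\hat A_i,\hat C_i$, with products $\hat W_i$. Scalar factors are added in \S\ref{ss:scale}.

\subsection{Timers and registers}

The \emph{events} of a timer are either the instants at which it is served, or those at which it is idle. A timer has a \emph{preferred gap} $P$ and a \emph{neutral gap} $Q$, which are distinct integers in $[1,L]$. The frame length $L$ and an integer $b\geq\log(4L)$ are fixed later. Put
\[
u(n)=2^{-b}+u'\cdot(n-P),\quad u'=\frac{1-2^{-b}}{Q-P},\qquad J=\pmat{1&1\\0&1},\quad R=\pmat{0&0\\u'&u(1)}.
\]
Thus $u(P)=2^{-b}$ and $u(Q)=1$. The normalized timer applies $R$ at its events and $J$ at all other instants. Its \emph{gaps} in a segment are the distances from each event of the segment to the next event, when the segment is repeated periodically. A gap of length $P$ is a \emph{hit}, and $H_i$ is the number of hits of timer $i$.

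Register $i$ has an integer parameter $a_i$. Its normalized matrices are
\[
\hat A_i=Y,\qquad\hat C_i=YXY^{-a_i},\qquad\text{where }Y=\pmat{1&3\\0&1},\quad X=\pmat{0&-1\\1&0}.
\]
If it is served at $t_1<\cdots<t_n$, the \emph{symbol} of its $j$-th service is $\sigma_j=t_j-ja_i$. With $X_\sigma=Y^{-\sigma}XY^{\sigma}$, multiplying out gives
\begin{equation}\label{e:symbols}
\hat W_i=Y^{T-na_i}X_{\sigma_n}\cdots X_{\sigma_1},\qquad X_\sigma^2=-I .
\end{equation}
So equal adjacent symbols cancel, up to sign. Let $\Lambda_i$ be the free product of groups of order two with generators $\langle t\rangle$, $t\in\Z/a_i\Z$. The \emph{residue word} of the register is $\xi_i=\langle t_1\rangle\cdots\langle t_n\rangle\in\Lambda_i$, and $\abs{\xi_i}$ is its reduced length.

\begin{example}
Let $a_i=10$ and $T=40$. Services at $5,18,28,35$ have symbols $-5,-2,-2,-5$, so $\hat W_i=I$.
\end{example}

\begin{proposition}\label{pr:plants}
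\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item For a timer, $\rho(\hat W_i)$ is the product of $\abs{u(n)}$ over its gaps $n$. Also, $\abs{u(n)}\geq1/(2L)$ for all integers $n\neq P$.
\item For a register, $\log\norm{\hat W_i}\geq\abs{\xi_i}-1$.
\item For each plant there are a rational vector $x_i^0$ and $\eta_i>0$ such that $\norm{\hat W_ix_i^0}\geq\eta_i\norm{\hat W_i}$ for every segment.
\end{enumerate}
\end{proposition}

\subsection{The slots of a frame}

Let $U$ be the concatenation of the words
\[
r\,s^{-e}\,\underline{s^{e}}\,r^{-1},\qquad r\in\mathcal R\cup\{1\},\quad s\in S,\quad e=\pm1,
\]
in each of which one letter is underlined. Without cancelling anything, write
\[
U\omega=y_1^{e_1}\cdots y_h^{e_h},\qquad y_j\in S,\quad e_j=\pm1,
\]
and let $k$ be the number of letters of $\omega$. A frame has three kinds of \emph{slots}.
\begin{itemize}[label=$\circ$,leftmargin=*]
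\item \emph{Round slots.} There are rounds $1,\ldots,2h$ with two slots each. The \emph{letter slot} of the $j$-th letter is a slot of round $2j-1$ if $e_j=1$, and of round $2j$ if $e_j=-1$. Call the letter slots of $\omega$, in order, $o_1,\ldots,o_k$. The round of each $o_j$ receives a third slot $o_j'$. Round slots other than letter slots are \emph{blank}. The round of a slot $f$ is $\rd(f)$.
\item \emph{Link slots} $v_0,\ldots,v_k$ and $v_*$.
\item \emph{Padding slots} of register $1$ and of register $2$.
\end{itemize}
We attach integer \emph{labels} $\delta(s)$ to $s\in S$ and $\delta(j)$ to $j=1,\ldots,h$. Blank slots have $\delta_1(f)=\delta_2(f)=0$. The letter slot $f$ of the $j$-th letter has
\[
\delta_1(f)=\delta(y_j),\qquad
\delta_2(f)=\begin{cases}\delta(y_j)&\text{if the letter is underlined,}\\ \delta(j)&\text{otherwise.}\end{cases}
\]
We identify a slot with its time.

\begin{proposition}\label{pr:frame}
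One can compute integers $a_1,a_2>2$, a common multiple $L$ of them, labels that are nonzero and distinct modulo each $a_i$, and distinct rational times in $]0,L[$ for the slots, with the following properties.
\begin{enumerate}[label=\rm(F\arabic*),leftmargin=*]
\item The round slots appear in the order of their rounds. Register $i$ has $L/a_i-2h$ padding slots. They form pairs $\{f,f+a_i\}$, which span disjoint intervals containing no round slot. If $\pad_i(f)$ of them precede the round slot $f$, then
\[
f=\delta_i(f)+\bigl(\rd(f)+\pad_i(f)\bigr)a_i .
\]
\item For $j=1,\ldots,k$ we have $o_j'<o_j<v_0<v_1<\cdots<v_k<L/10$ and
\[
v_j-o_j=v_{j-1}-o_j'=:P_j,\qquad v_*-v_0=v_k-v_*=:P_0 .
\]
\item For each $j=0,\ldots,k$, the two pairs in {\rm(F2)} are the only pairs of slots with difference $P_j$ modulo $L$. No two slots differ by $L/2$.
\item Let $i\in\{1,2\}$. A map $t\mapsto\pm t+c$ of $\R/a_i\Z$ other than the identity sends at most two residues of round or padding slots to residues of labels.
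\item There are $D\geq10$ rational \emph{cut points} $p_j$, $j\in\Z/D\Z$, in cyclic order on $\R/L\Z$. They include all slots and two further points at distance $L/2$, the \emph{clock points}. The lengths $L_j$ of the arcs from $p_{j-1}$ to $p_j$ satisfy $\max L_j<\frac32\min L_j$, and $L_i+L_{i'}=L_j+L_{j+1}$ only if $\{i,i'\}=\{j,j+1\}$.
\end{enumerate}
\end{proposition}

These properties survive when the times, the labels, $a_1$, $a_2$ and $L$ are multiplied by a common positive integer. We rescale so that all cut points and $L/2$ are multiples of $10D$, and keep the same notation.

\subsection{Regular sequences}

\emph{Junction} $j$ consists of the instants $p_j$ and $p_j+1$, together with $p_j-1$ if $p_j$ is a slot or a clock point. Let $g_j\in\{2,3\}$ be its size. There are $\ell_j=L_j-g_j$ instants between junctions $j-1$ and $j$. The timers are listed in Table \ref{tab:timers}, which also defines their rates $\alpha_i$ and $\nu_i$. For the registers, put $\alpha_i=1/a_i$ and $\nu_i=0$.

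\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Timer & Events & $P$ & $Q$ & $\alpha_iL$ & $\nu_iL$\\
\hline
$2(M-1)$ fillers & served & $2$ & $1$ & $L/2$ & $L/2$\\
one clock & served & $L/2$ & $1$ & $2$ & $2$\\
block $j$, $j\in\Z/D\Z$ & idle & $\ell_j+1$ & $1$ & $\ell_j$ & $1$\\
brace $j$, $j\in\Z/D\Z$ & served & $\ell_j+g_j+\ell_{j+1}+1$ & $L-P$ & $2$ & $1$\\
link $j$, $0\leq j\leq k$ & served & $P_j$ & $L-P$ & $2$ & $1$\\
\hline
\end{tabular}
\vspace*{0.2cm}
\caption{The timers, with their services $\alpha_iL$ and hits $\nu_iL$ per frame}\label{tab:timers}
\end{table}

\begin{defn}
A two-sided sequence of $M$-element subsets is \emph{regular} if the following holds after a change of time $t\mapsto\pm t+c$ with $c\in\Z$.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Half of the fillers are served at the even instants, and the other half at the odd instants.
\item Modulo $L$, the clock is served at the clock points, and block $j$ at all instants between junctions $j-1$ and $j$. Brace $j$ is served at the last instant of junction $j-1$ and the first instant of junction $j+1$.
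\item Each \emph{frame} $[nL,(n+1)L[$ is ordinary or special. In an \emph{ordinary} frame, link $0$ is served at $v_0,v_*$ and link $j\geq1$ at $o_j,v_j$. In a \emph{special} frame, link $0$ is served at $v_*,v_k$ and link $j\geq1$ at $o_j',v_{j-1}$.
\item Each remaining slot goes to one of the two registers, in any way.
\end{itemize}
\end{defn}

The slots left to the registers are two in each round and all padding slots. By (F1) there are $L/a_1+L/a_2$ of them in a frame. Hence $\sum_i\alpha_i=M$.

A \emph{piece} is a single instant, or a succession of complete frames of some regular sequence. The next result says that the timers measure how far a segment is from being regular.

\begin{proposition}\label{pr:rigid}
One can compute a positive integer $\kappa_0$, and a positive integer $c_i$ for each timer, such that every segment satisfies
\[
E:=\sum_{\mathrm{timers}}c_i(\nu_iT-H_i)+\sum_{i=1}^2(\alpha_iT-n_i)\geq0
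\]
and can be cut into at most $\kappa_0(E+1)$ pieces.
\end{proposition}

These constants do not involve $b$. The word problem enters through the registers.

\begin{proposition}\label{pr:word}
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item If $w=1$ in $\Gamma$, then there is a piece, made of one special frame followed by at least one ordinary frame, for which $n_i=\alpha_iT$ and $\hat W_i=\pm I$ for $i=1,2$.
\item Let $w\neq1$ in $\Gamma$. If a segment is cut into $\Pi$ pieces that contain $\nsp$ special frames in all, then
\[
\nsp\leq8(a_1+a_2+1)\bigl(\Pi+\abs{\xi_1}+\abs{\xi_2}\bigr).
\]
\end{enumerate}
\end{proposition}

\subsection{The plants}\label{ss:scale}

Algorithm \ref{alg:1} completes the construction. In it, $i_0$ is the index of link $0$.

\begin{algorithm}[htbp]
\caption{Construction of an NCS from a Turing machine}\label{alg:1}
\begin{algorithmic}[1]
\STATE Compute $w$ and $\omega$ as in \S\ref{ss:groups}, the rescaled frame of Proposition \ref{pr:frame}, and the constants of Proposition \ref{pr:rigid}.
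\STATE Set $\kappa_1=(\kappa_0+2)L\lceil\log(2L)\rceil\sum_{\mathrm{timers}}c_i$ and $\kappa_2=8(a_1+a_2+1)\kappa_0$. Give the registers the weights $c_1=c_2=\kappa_1\kappa_2$.
\STATE Choose a multiple $b$ of $L\prod_ic_i$ with $b\geq\kappa_1(1+\kappa_2)$ and $b\geq\log(4L)$.
\STATE For a positive multiple $q$ of $L\prod_ic_i$, set $q_i=q/c_i$ for timers and $q_i=(q+b)/c_i$ for registers, and
\[
A_i=2^{\,b\nu_i+q_i\alpha_i}\hat A_i,\qquad C_i=2^{\,b\nu_i-q_i(1-\alpha_i)}\hat C_i .
\]
\STATE Take $q$ so large that $\rho(C_i)<1<\rho(A_i)$ for all $i$, $\Theta<M+\varepsilon$ and $\Theta-\theta_{i_0}<M$.
\STATE Output $A_i$, $B_i=I$ and $K_i=C_i-A_i$.
\end{algorithmic}
\end{algorithm}

\section{Concluding remarks}\label{s:concl}

Below load $M$, every NCS satisfying Assumption \ref{a:1} can be scheduled by a $T$-contractive cycle. We have shown that the existence of a stabilizing policy is undecidable once the load may exceed $M$ by any fixed amount, for rational plants with two states and two inputs. Our proof leaves three questions open: whether the same holds for second-order plants with a single input, whether it holds for a fixed number of second-order plants, and whether the best decay rate of such an NCS can be approximated by an algorithm.

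\section{Proofs of results}\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{t:main}]
The exponents in step 4 of Algorithm \ref{alg:1} are integers, so the data are rational. The normalized matrices do not depend on $q$ and have nonzero spectral radii. Hence, as $q\to\infty$,
\[
\log\rho(A_i)=\alpha_iq_i+O(1),\qquad\log\rho(C_i)=-(1-\alpha_i)q_i+O(1),
\]
and $\theta_i\to\alpha_i$. Since $0<\alpha_i<1$ and $\sum_i\alpha_i=M$, the conditions of step 5 hold for all large $q$. They are strict inequalities between computable numbers, so a suitable $q$ can be found. For every segment,
\begin{equation}\label{e:scale}
W_i=2^{\,b\nu_iT+q_i(\alpha_iT-n_i)}\,\hat W_i .
\end{equation}

(a) Here $w=1$. Take the segment of Proposition \ref{pr:word}(a). Its periodic repetition is regular, so $n_i=\alpha_iT$ for all plants and $H_i=\nu_iT$ for all timers. By \eqref{e:scale}, the registers have $\rho(W_i)=1$. By Proposition \ref{pr:plants}(a), a timer has $\rho(W_i)$ equal to the product of $\abs{u(n)}$ over its gaps other than hits.

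All these gaps equal $Q$, except for the links. In the special frame, the two services of a link are displaced by a common amount $\zeta$ with $0<\abs\zeta<L/10$. This turns two gaps $Q$ into $Q+\zeta$ and $Q-\zeta$. Since $Q-P>4L/5$, we get
\[
\rho(W_i)=u(Q+\zeta)\,u(Q-\zeta)=1-(u'\zeta)^2\in\,]0,1[ .
\]
So $n$ repetitions of the segment give $\log\norm{W_i}\leq o(n)$ for all $i$, and $\log\norm{W_{i_0}}\leq-\eta'n$ for large $n$, with some $\eta'>0$.

It remains to pass part of this gain to the other plants. As $\Theta-\theta_{i_0}<M<N-1$, there are rational $\beta_i\in\,]\theta_i,1[$, $i\neq i_0$, with sum $M$. Put $\beta_{i_0}=0$. The vertices of the polytope $\{\beta\in[0,1]^N:\sum_i\beta_i=M\}$ are the indicator vectors of the $M$-element subsets. Write $\beta$ as a rational convex combination of them, and serve these subsets one after the other, for proportional times with total $T'$. By Gelfand's formula there are $\eta'',c>0$ such that, for large $T'$, this segment has $\log\norm{W_i}\leq-\eta''T'$ for $i\neq i_0$, and $\log\norm{W_{i_0}}\leq cT'$.

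Append it to the $n$ repetitions, with $T'=\eta'n/(2c)+O(1)$. For large $n$ the combined segment has $\norm{W_i}<1$ for all $i$. Its periodic repetition is stabilizing.

(b) Here $w\neq1$. Cut an arbitrary segment into $\Pi\leq\kappa_0(E+1)$ pieces, with $\nsp$ special frames in all. Suppose that an event of a timer lies in an ordinary frame which is followed, in the same piece, by another ordinary frame. Then the gap that starts at this event is $P$ or $Q$. At most $L(\Pi+2\nsp)$ instants lie outside such frames. Proposition \ref{pr:plants}(a) and $\norm{\hat W_i}\geq\rho(\hat W_i)$ therefore give
\begin{equation}\label{e:timers}
\sum_{\mathrm{timers}}c_i\bigl(\log\norm{\hat W_i}+bH_i\bigr)\geq-\kappa_1(E+1+\nsp).
\end{equation}
Put $\Xi=\abs{\xi_1}+\abs{\xi_2}$. By Proposition \ref{pr:word}(b), $\nsp\leq\kappa_2(E+1+\Xi)$.

Now take logarithms of norms in \eqref{e:scale} and sum with the weights $c_i$. The terms with $q$ cancel, because $\sum_i(\alpha_iT-n_i)=MT-MT=0$. With \eqref{e:timers} and Proposition \ref{pr:plants}(b) we obtain
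\begin{align*}
\sum_{i=1}^Nc_i\log\norm{W_i}
&=bE+\sum_{\mathrm{timers}}c_i\bigl(\log\norm{\hat W_i}+bH_i\bigr)+\kappa_1\kappa_2\sum_{i=1}^2\log\norm{\hat W_i}\\
&\geq bE-\kappa_1(E+1)-\kappa_1\kappa_2(E+1+\Xi)+\kappa_1\kappa_2(\Xi-2)\\
&\geq-\kappa_1-3\kappa_1\kappa_2 .
\end{align*}
The last step uses $E\geq0$ and $b\geq\kappa_1(1+\kappa_2)$. The bound does not depend on the segment. The assertion follows with the initial states of Proposition \ref{pr:plants}(c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
We may take $\varepsilon$ rational. No algorithm terminates exactly on the Turing machines that do not halt, which gives (a). Along a single trajectory, a state-dependent policy produces some sequence of $M$-element subsets. Theorem \ref{t:main}(b) applies to that sequence, which gives (b). Schur stability of a rational matrix is decidable. A bound as in (c) would therefore decide Problem \ref{p:1} by a finite search, in view of Proposition \ref{pr:load}(b).
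\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:load}]
(a) We always have $\lambda_{i_s}\geq\rho(C_i)^2$ and $\lambda_{i_u}\geq\rho(A_i)^2$, and both bounds can be approached arbitrarily closely. Let $\beta_i$ be the fraction of time during which plant $i$ is served, so that $\sum_i\beta_i=M$. Then \eqref{e:contr} implies $\beta_i>\theta_i$ for all $i$, and hence $\Theta<M$.

Conversely, let $\Theta<M$. Choose rational $\beta_i\in\,]\theta_i,1[$ with sum $M$, and forms with $\beta_i\log\lambda_{i_s}+(1-\beta_i)\log\lambda_{i_u}<0$. Write $\beta$ as a convex combination, with positive rational weights, of the indicator vectors of distinct $M$-element subsets $I_j$. At least two subsets occur. Large integers $T_j$ proportional to the weights satisfy \eqref{e:contr}.

(b), (c) A stabilizing policy has an initial segment with $\norm{W_i}<1$ for all $i$, and this segment can be repeated. For $d=1$ these inequalities give $n_i/T>\theta_i$, so $\Theta<M$. The converse follows from (a).
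\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:group}]
(a) The subgroup contains the diagonal of $F\times F$. So the set $F_0$ of all $g$ for which it contains $(g,1)$ is a normal subgroup of $F$. It contains $[r,s]$ for all $r\in\mathcal R$ and $s\in S$. Thus every relator is central in $F/F_0$. So is $w$, which is a product of conjugates of relators and their inverses. Hence $\omega\in F_0$.

(b) For $g\in\Gamma$, list the indices of the letters $\tau_0,\tau_1,\tau_2$ in the free product normal form of $g$. Let $\phi_0(g)$ be the number of consecutive pairs in this list at which the index rises by $1$ modulo $3$, minus the number at which it falls by $1$ modulo $3$.

When $g$ and $g'$ are multiplied, a final part of the list of $g$ cancels against its reverse at the start of the list of $g'$, and the two remainders are joined. The cancelled parts have opposite contributions. Only three consecutive pairs are unaccounted for, so $\phi_0$ has defect at most $3$. Since $w$ is a nontrivial element of $\Gamma_0$, the list of $\omega^n$ is $(0,0,1,1,2,2)$ repeated $5n$ times. Hence $\phi_0(\omega^n)=15n-1$ for $n\geq1$. Apply Fact \ref{f:qm}.
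\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:plants}]
For a timer take $x^0=(0,1)^\top$. Then $RJ^{n-1}=x^0\,(u',u(n))$, and so $RJ^{n-1}x^0=u(n)x^0$. If there is an event, a cyclic permutation of the factors of $\hat W_i$ gives the product of the matrices $RJ^{n-1}$ over the gaps. If there is none, $\hat W_i=J^T$. This proves the formula in (a). For $n\neq P$,
\[
\abs{u(n)}\geq(1-2^{-b})/L-2^{-b}\geq1/(2L).
\]
Part (c) is clear for $\hat W_i=J^T$. Otherwise $\hat W_i=y\,(u',u(n))$ for some column $y$ and some $n$, and $\hat W_ix^0=u(n)y$. As $\abs u$ is bounded away from zero on $\Z$, (c) follows.

For a register, cancel equal adjacent symbols in \eqref{e:symbols} as long as possible, and let $n'$ symbols remain. Since $\sigma_j\equiv t_j\pmod{a_i}$, we have $n'\geq\abs{\xi_i}$. Moreover
\[
\hat W_i=\pm Y^{m_0}XY^{m_1}X\cdots XY^{m_{n'}},\qquad m_1,\ldots,m_{n'-1}\neq0 .
\]
Call a row $(x,y)$ \emph{flat} if $\abs x\geq2\abs y$, and \emph{steep} if $\abs y\geq2\abs x$. Right multiplication by $X$ exchanges the two types and preserves the maximum norm. Right multiplication by a nonzero power of $Y$ makes a flat row steep and at least doubles its maximum norm.

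The row $(0,1)Y^{m_0}=(0,1)$ is steep. So the second row of $\hat W_i$ is flat or steep and has norm at least $2^{n'-1}$, which proves (b). The first row is also flat or steep. Indeed, $(1,0)Y^{m_0}$ is steep if $m_0\neq0$, and $(1,0)XY^{m_1}=(0,-1)$ is steep; the case $\hat W_i=\pm I$ is trivial. Flat and steep rows satisfy $\abs{x+y}\geq\frac12\max(\abs x,\abs y)$. Hence (c) holds with $x^0=(1,1)^\top$ and $\eta_i=1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:frame}]
\emph{Labels.} Take distinct numbers among $4,4^2,4^3,\ldots$ as labels, and let $\Delta$ consist of the labels and $0$. Take distinct primes $a_1,a_2>2\max\Delta$. A sum of two elements of $\Delta$, read modulo $a_i$, determines the summands up to order.

\emph{Round and link slots.} Require each round slot $f$ to be an integer with
\begin{equation}\label{e:crt}
f\equiv\delta_i(f)+\rd(f)\,a_i\pmod{2a_i},\qquad i=1,2 .
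\end{equation}
Both right-hand sides have the parity of $\rd(f)$, so the solutions form a residue class modulo $2a_1a_2$. Choose the round slots in the order of their rounds, with $o_j'$ before $o_j$, and then an integer $v_0$. Let each choice exceed the previous one, or $0$ at the start, by at least $10a_1a_2$. Put $v_j=v_{j-1}+o_j-o_j'$ and $v_*=(v_0+v_k)/2$.

All these slots, and all $P_j$, are linear forms in the round slots and $v_0$. By avoiding finitely many values at each choice, we ensure that an equation $f=f'$ or $f'-f=P_j$ holds only if it is an identity between linear forms. Distinct slots are distinct forms. We now list the identities $f'-f=P_j$.

Let $j\geq1$. The coefficient of $v_0$ shows that $f'$ is a link slot and $f=o_j+f'-v_j$ is a round slot. This form has half-integer coefficients if $f'=v_*$. It involves at least three variables if $f'=v_l$ with $l\neq j-1,j$. So only the two pairs in (F2) remain. The form $P_0$ has half-integer coefficients, so for $j=0$ one of $f,f'$ is $v_*$. Again only the two pairs in (F2) remain.

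Choose a multiple $L>10v_k$ of $2a_1a_2$. Then (F2) holds, and (F3) holds for the slots chosen so far.

\emph{Padding slots.} For round slots define $\pad_i(f)$ by the formula in (F1). Put $\pad_i(0)=0$ and $\pad_i(L)=L/a_i-2h$. All these numbers are even integers, by \eqref{e:crt} and the choice of $L$. If $f<f'$ are consecutive among $0$, the round slots and $L$, then
\[
0<\pad_i(f')-\pad_i(f)\leq(f'-f)/a_i+\tfrac12 .
\]
So $]f,f'[$ has room for $\frac12(\pad_i(f')-\pad_i(f))$ disjoint closed intervals of length $a_i$. Their end points are the padding slots of register $i$, and (F1) holds.

Each padding pair can be moved slightly, independently of the others. Its own difference is harmless for (F3), since $a_i<P_j<L/2<L-a_i$. By avoiding finitely many positions for each pair, we make all slots distinct and obtain (F3). In the same way we give the padding pairs of both registers pairwise distinct nonzero fractional parts.

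\emph{Property} (F4). The map sends just one class modulo $1$ to the integers. If this is not the class of the integers, then it contains at most one padding pair and no round slot. If it is, then only round slots matter, and their residues lie in $\Delta$. Consider the congruence $\pm x+c\equiv x'\pmod{a_i}$ with $x,x'\in\Delta$. By the property of sums noted above, it has at most one solution $x$ for the plus sign with $c\not\equiv0$, and at most two for the minus sign.

\emph{Cut points.} Take as clock points two rational points at distance $L/2$ that are not slots. The slots and the clock points divide the circle into arcs. Divide each arc into at least five equal parts, all parts on the circle being so nearly equal that $\max L_j<\frac32\min L_j$. Now perturb the new points. A linear form in the $L_j$ is unchanged by all such perturbations only if its coefficients are constant on each original arc. No nonzero form in at most four of the $L_j$ is of this kind. So a small rational perturbation outside finitely many hyperplanes gives (F5).

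Each of the choices above can be made by a search.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rigid}]
For a segment define
\begin{gather*}
E_0=\sum_{\mathrm{fillers}}\Bigl(\frac T2-H_i\Bigr),\qquad E_1=\frac{2T}L-H_{\mathrm{clock}},\\
E_2=\sum_jL_j\Bigl(\frac TL-H_{\mathrm{block}\,j}\Bigr),\qquad E_3=\sum_jL_j\Bigl(\frac TL-H_{\mathrm{brace}\,j}\Bigr),\\
E_4=\sum_{j=1}^k\Bigl(\frac TL-H_{\mathrm{link}\,j}\Bigr),\qquad E_5=\frac TL-H_{\mathrm{link}\,0},\qquad E_6=\sum_{i=1}^2(\alpha_iT-n_i).
\end{gather*}
We claim that the first nonzero number among $E_0,\ldots,E_6$ is positive, and that the two-sided periodic repetition of the segment is regular if all of them vanish. We argue on this repetition. In each step we assume that the earlier numbers vanish.

\emph{Fillers and clock.} The gaps of a timer add up to at most $T$. So $E_0,E_1\geq0$. Equality means that each filler is served exactly at the instants of one parity, and the clock exactly every $L/2$ instants. The services of the clock cut time into \emph{half-frames} of length $L/2$.

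\emph{Blocks.} Note that $\sum_jL_j=L$. A hit of block $j$ is a maximal run of exactly $\ell_j$ consecutive services. Call it a \emph{$j$-run}, or just a \emph{run}, and give it the \emph{weight} $L_j$. If the fillers are not split equally, then $M$ of them share a parity. In that case there is no run, and $E_2=T>0$. So we may assume that exactly one plant other than a filler is served at each instant.

By (F5), $\ell_j\geq\frac34L_j>L/(2D)$, so a half-frame contains at most $D$ runs. Their total weight is at most $L/2+3D$. Both this weight and $L/2$ are multiples of $10D$, so the weight is at most $L/2$. Hence $E_2\geq0$. If $E_2=0$, then every half-frame has total weight $L/2$, and at most $3D$ of its instants lie outside runs.

\emph{Braces.} A hit of brace $j$ encloses $L_j+L_{j+1}-g_{j+1}<L/2$ instants, which meet at most two half-frames. They consist of at most $2D$ complete runs and at most $6D$ other instants. So the total weight of these runs differs from $L_j+L_{j+1}$ by at most $6D+3<10D$, and therefore equals it. Since $\max L_j<\frac32\min L_j$, there are exactly two runs. By (F5) they are a $j$-run and a $(j+1)$-run. Different hits of one brace enclose disjoint intervals, so
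\[
H_{\mathrm{brace}\,j}\leq\min\bigl(H_{\mathrm{block}\,j},H_{\mathrm{block}\,j+1}\bigr).
\]
Hence $E_3\geq E_2=0$.

Let $E_3=0$. Then $H_{\mathrm{brace}\,j}=H_{\mathrm{block}\,j}\leq H_{\mathrm{block}\,j+1}$ for all $j\in\Z/D\Z$, so all these numbers equal $T/L$. The two runs next to any $j$-run are therefore a $(j-1)$-run and a $(j+1)$-run. After reversing time if necessary, the runs follow each other in increasing cyclic order.

Brace $j$ leaves at most $g_j$ instants between a $j$-run and the next run. Since $\sum_j(\ell_j+g_j)=L$ and each type occurs $T/L$ times in a period, it leaves exactly $g_j$. So, after a shift, the runs and the hits of the braces are placed as in a regular sequence. Only the slots and the clock points remain. By (F3), the clock occupies the clock points.

\emph{Links.} By (F3), a hit of link $j\geq1$ is at $(o_j,v_j)$ or at $(o_j',v_{j-1})$ in some frame. As $o_j'<o_j<v_{j-1}<v_j$, these cannot both be pairs of consecutive services in the same frame. Hence $E_4\geq0$, and equality means that each link $j\geq1$ has exactly one hit in each frame.

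If link $j$ uses $(o_j,v_j)$, then link $j+1$ cannot use $(o_{j+1}',v_j)$. So in each frame the links that use their second pair form an initial part of $1,\ldots,k$. The slot $v_0$ is taken unless this part is empty, and $v_k$ is taken unless it is everything. By (F3), link $0$ thus has at most one hit in each frame, and has one only in these two cases. Hence $E_5\geq0$. Equality means that in each frame the hits of the links are those of an ordinary or of a special frame.

\emph{Registers.} Now $L/a_1+L/a_2$ slots remain in each frame, so $E_6\geq0$. If $E_6=0$, they all go to the registers, and the sequence is regular. This proves the claim.

\emph{The weights.} Consider the directed graph whose vertices are the segments of length $4L-1$ and whose edges are the segments of length $4L$, each leading from its prefix to its suffix. Periodic sequences with period $T$ correspond to closed walks of length $T$. Each $E_l$ is the sum of a fixed rational function over the edges of the walk, since an edge shows whether a hit starts at its first instant.

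The graph has finitely many simple cycles. By the claim, we can compute positive integers $\omega_5,\omega_4,\ldots,\omega_0$, in this order, such that
\[
E=\omega_0E_0+\cdots+\omega_5E_5+E_6
\]
is positive on every simple cycle on which some $E_l$ is nonzero. On the other simple cycles $E=0$, and they describe regular sequences. This $E$ has the stated form.

The edges of a closed walk split into simple cycles. Hence $E\geq0$ for every segment. Call an instant $t\in\{0,\ldots,T-1\}$ \emph{good} if the window $[t,t+4L[$ of the periodic repetition occurs in a regular sequence. The edges of the other instants lie on simple cycles with positive $E$. So their number is at most a computable constant times $E$.

The windows of two consecutive good instants overlap in $4L-1$ instants. The blocks in the overlap determine the change of time modulo $L$, and the overlap also determines the parities of the fillers. Each frame fits into one window. So an interval of good instants consists of complete frames of one regular sequence and at most $2L$ further instants. This gives a computable $\kappa_0$.
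\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:word}]
(a) We use frames in which each register gets its own padding slots and exactly one slot of each round. Register $i$ then has $L/a_i$ services in each frame, so its symbols can be computed frame by frame. The two slots of a padding pair are consecutive services at distance $a_i$. Their symbols are equal and cancel. A round slot $f$ is service number $\rd(f)+\pad_i(f)$ of the frame, so by (F1) its symbol is $\delta_i(f)$.

Consider rounds $2j-1$ and $2j$. A register that gets the letter slot $f$ has the symbols $(\delta_i(f),0)$ if $e_j=1$, and $(0,\delta_i(f))$ if $e_j=-1$. These two strings are inverse to each other under cancellation. A register that gets two blank slots has the symbols $(0,0)$, which cancel. Let $s\in S$ stand for $(\delta(s),0)$ in register $1$, and for $(0,\delta(s))$ in register $2$.

If all available letter slots go to register $1$, then an ordinary frame spells $(U,1)=(1,1)$ in $F\times F$, and a special frame spells $(\omega,1)$. Now modify an ordinary frame by giving the underlined letter of $r\,s^{-e}\underline{s^e}\,r^{-1}$ to register $2$, and the blank slot of its round to register $1$. The frame then spells $(rsr^{-1},s)^{-e}$.

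By Proposition \ref{pr:group}(a), some nonempty succession of ordinary frames spells $(\omega^{-1},1)$. Put a special frame before it. All symbols cancel, and \eqref{e:symbols} gives $\hat W_i=\pm I$.

(b) \emph{Frames in standard position.} Let $z_j$ be the image in $\Gamma$ of $y_1^{e_1}\cdots y_j^{e_j}$, and $z_0=1$. Then $z_j=z_{j-1}y_j$, $z_{h-k}=1$ and $z_h=\omega$. Define $\psi_i:\Z/a_i\Z\to\Gamma$ by
\[
\psi_1(\delta(s))=\psi_2(\delta(s))=s\quad(s\in S),\qquad\psi_2(\delta(j))=z_{j-1}y_jz_{j-1}^{-1}\quad(1\leq j\leq h),
\]
and by $\psi_i=1$ at all other residues. Each value is $1$ or an involution. Both maps equal $1$ at blank slots. They also equal $1$ at padding slots, which were not integers before rescaling. At the letter slot $f$ of the $j$-th letter, (F1) gives
\begin{equation}\label{e:either}
z_{j-1}\,\psi_1(f)=z_j=\psi_2(f)\,z_{j-1}.
\end{equation}
For an underlined letter, the second equality holds because $z_{j-1}=y_j$ and $z_j=1$.

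Let $G_i$ be the product, from left to right in order of time, of $\psi_i$ over the services of register $i$. Within a frame, a service of register $1$ multiplies $G_2^{-1}G_1$ by $\psi_1(f)$ on the right. A service of register $2$ multiplies it by $\psi_2(f)$ on the left. By \eqref{e:either}, \emph{however the slots are divided between the registers}, $G_2^{-1}G_1$ equals $1$ for an ordinary frame and $\omega$ for a special frame.

For a succession of frames of which $n$ are special, the identity
\[
(G_2G_2')^{-1}(G_1G_1')=\bigl(G_2'^{-1}(G_2^{-1}G_1)G_2'\bigr)\bigl(G_2'^{-1}G_1'\bigr)
\]
shows that $G_2^{-1}G_1$ is a product of $n$ conjugates of $\omega$. With $\phi$ from Proposition \ref{pr:group}(b), we get $\phi(G_2^{-1}G_1)\geq15n-12n$, and so
\begin{equation}\label{e:gain}
\phi(G_1)-\phi(G_2)\geq3n-12 .
\end{equation}

\emph{All positions at once.} For each of the $2a_i$ maps $\chi(t)=\pm t+c$ of $\Z/a_i\Z$, let $\pi_{i,\chi}:\Lambda_i\to\Gamma$ be the homomorphism with $\langle t\rangle\mapsto\psi_i(\chi(t))$. Put
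\[
\Phi_i=\sum_\chi\operatorname{sign}(\chi)\;\phi\circ\pi_{i,\chi},
\]
where $\operatorname{sign}(\chi)$ is the coefficient of $t$. This is a quasimorphism on $\Lambda_i$ with defect at most $24a_i$. It vanishes at $1$ and on the generators. Hence $\abs{\Phi_i(\xi)}\leq24a_i\abs\xi$ for all $\xi\in\Lambda_i$.

Consider a piece made of frames, $n$ of them special, and let $\xi_i'$ be the factor of $\xi_i$ that it contributes. Let $\chi_0$ be its change of time, read modulo $a_i$. If $\chi\neq\chi_0$, apply (F4) to $\chi\circ\chi_0^{-1}$. It shows that $\pi_{i,\chi}(\xi_i')$ lies in a subgroup generated by at most two involutions, on which $\phi$ vanishes.

So only $\chi_0$ contributes to $\Phi_i(\xi_i')$. Let $G_i$ be computed after the change of time. Then $\pi_{i,\chi_0}(\xi_i')$ is $G_i$ if $\operatorname{sign}(\chi_0)=1$, and $G_i^{-1}$ otherwise. In both cases $\Phi_i(\xi_i')=\phi(G_i)$, and \eqref{e:gain} gives
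\[
\Phi_1(\xi_1')-\Phi_2(\xi_2')\geq3n-12 .
\]
This also holds, with $n=0$, for a piece that is a single instant. We sum over the pieces and allow for the defects:
\[
3\nsp-(12+24a_1+24a_2)\Pi\leq\Phi_1(\xi_1)-\Phi_2(\xi_2)\leq24a_1\abs{\xi_1}+24a_2\abs{\xi_2}.
\]
The assertion follows.
\end{proof}

\end{document}
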